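# The bias of a multivariate median and the sample size needed for its depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi and Zhang attached a depth function to every multivariate median. We ask how robust a median in $\mathbb R^d$ can be if, for every distribution, its depth at a given point can be estimated to a fixed small accuracy from $n$ observations. Medians are assumed single-valued, defined for all distributions, and equivariant under rigid motions. Bias is measured under a fixed fraction of contamination of distributions with covariance at most the identity. We show that (*i*) if the observations may contain a fixed positive fraction of outliers, the bias is at least $c_\gamma\sqrt d\,n^{-1/2-\gamma}$ for every $\gamma>0$; (*ii*) if the contamination fractions are small and $n$ exceeds a constant, a modified $L_1$-median achieves bias $O(1+\sqrt{d/n})$; and (*iii*) if $n$ stays bounded as $d$ grows, the bias is at least of order $\sqrt d$, even at the standard normal distribution and with clean observations. In this last case no median improves on the $L_1$-median by more than a constant factor.

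## 1. Introduction

Vardi and Zhang (1) defined the depth of a point, relative to any multivariate median, as one minus the mass that must be added there to make it the median. This puts all such depths on a common scale, so that one can ask which medians have depths that are easy to estimate. We obtain (*i*) a lower bound on the bias of a median in terms of the sample size that its depth requires; (*ii*) a family of medians that nearly attains this bound for small contamination; and (*iii*) an optimality property of the $L_1$-median.

Two familiar examples suggest a conflict. Tukey's median (2, 3) has a contamination bias at the normal model that does not grow with $d$ (4), but empirical halfspace depth needs a sample size of order $d$. The $L_1$-depth can be estimated regardless of the dimension; see Chakraborty and Chaudhuri (5) and, for dimension-invariant uniform consistency, Gnettner, Yeon, and Kokoszka (6). The bias of the $L_1$-median, however, is of order $\sqrt d$ (7). We show that every median is subject to this conflict. Under the assumptions of Sections 2 and 3, the best possible relation for $n\le d$ is

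$$(\text{bias})^2\times n^{1+o(1)}\asymp d .$$

The closest earlier lower bounds concern testing. Diakonikolas, Kane, and Stewart (8) showed that robustly testing a normal mean at constant separation requires a sample size linear in $d$. Canonne et al. (9) determined the dependence on the separation $b$, which for fixed contamination is $d/b^4$ up to logarithms. Blais, Ferreira Pinto, and Harms (10) gave nearly linear lower bounds for testing halfspaces.

The rate $d/b^4$ suggests that a bias of order $(d/n)^{1/4}$ should be possible. Indeed, the inner product of two standard normal observations already detects a shift of order $d^{1/4}$. We find that no median achieves this rate when $d$ is much larger than $n$. A median must select the center of every symmetric data cloud, and there are symmetric clouds, built from expander graphs, whose center appears in small samples to lie far outside the data.

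The proof also uses moment matching, in the spirit of lower bounds for support size (11), and an openness argument modeled on that of Erdős, Lovász, and Spencer (12). Our medians use the directional notion of centrality from median-of-means estimation (13, 14). They average over subsamples, as do the estimators of Chaudhuri (15).

Sections 2 and 3 state the results, Section 4 describes the clouds, and Section 5 contains the proofs. Affine equivariant medians are treated in Section 6.

## 2. Bias and Estimable Depth

A *median* is a map $\theta$ that assigns a point of $\mathbb R^d$ to every probability distribution $F$ on $\mathbb R^d$, is equivariant under translations and orthogonal maps, and satisfies $\theta(F)=y$ whenever $F(\{y\})>1/2$. Its depth function (1) is

$$D_F(y)=1-\inf\Big\{w\ge0:\ \theta\Big(\frac{F+w\delta_y}{1+w}\Big)=y\Big\}\in[0,1],\tag{2.1}$$

where $\delta_y$ is the unit mass at $y$. For $0<\varepsilon<1/2$, its *bias* is

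$$B_\theta(\varepsilon)=\sup\big\|\theta\big((1-\varepsilon)P+\varepsilon H\big)-\mu_P\big\|.\tag{2.2}$$

The supremum is over all $H$ and all $P$ with mean $\mu_P$ and covariance $\Sigma_P\preceq I$. For such $P$, the definitions give

$$D_P(y)>1-\varepsilon\quad\Longrightarrow\quad\|y-\mu_P\|\le B_\theta(\varepsilon).\tag{2.3}$$

We call the depth *$(n,\delta,\alpha)$-estimable* if there is an estimator $\widehat D$, possibly randomized, such that for all $F$, $H$, and $y$,

$$\Pr\big\{|\widehat D(X_1,\dots,X_n;y)-D_F(y)|\le\delta\big\}\ge 2/3\tag{2.4}$$

when the $X_i$ are independent with distribution $(1-\alpha)F+\alpha H$. Only one value of the depth is to be estimated, and there is no limit on computation.

**Example. The $L_1$-Median.** Let $\theta(F)$ minimize $\int(\|y-x\|-\|x\|)\,dF(x)$, taking the midpoint in case of ties. By ref. 1,

$$D_F(y)=1-\Big(\Big\|\int_{x\ne y}\frac{x-y}{\|x-y\|}\,dF(x)\Big\|-F(\{y\})\Big)^+.$$

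Contamination changes this by at most $2\alpha$. By Chebyshev's inequality, it is therefore $(n,\delta,\delta/4)$-estimable with $n=O(\delta^{-2})$ in every dimension. Comparing the costs at the median and at $\mu_P$ gives $B_\theta(\varepsilon)\le2\sqrt d/(1-2\varepsilon)$.

**Lower Bound Theorem.** *Let $0<2\delta<\varepsilon<1/2$, $0<\alpha<1$, and $\gamma>0$. There is $c=c(\varepsilon,\alpha,\gamma)>0$ such that, for all $n$ and $d$, every median with $(n,\delta,\alpha)$-estimable depth satisfies*

$$B_\theta(\varepsilon)\ \ge\ c\,\big(1+\sqrt d\;n^{-1/2-\gamma}\big).\tag{2.5}$$

At the cost of a worse power of $n$, the same phenomenon occurs at the normal model with clean observations.

**Normal Model Theorem.** *There are absolute constants $c,C>0$ such that, if $d\ge Cn^2$ and the depth of a median is $(n,\delta,0)$-estimable, then*

$$D_{N(0,I)}(y)\ge1-2\delta\quad\text{for some } y \text{ with } \|y\|\ge c\sqrt d/n^2.\tag{2.6}$$

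If $2\delta<\varepsilon$, contamination by a point mass of size at most $\varepsilon$ moves the median of $N(0,I)$ to this $y$. Thus the $L_1$-median has the smallest order of bias among all medians whose depth is estimable from a sample size that does not grow with $d$.

## 3. Medians That Nearly Attain the Bound

We add to the $L_1$ cost a term that pulls toward robust centers of subsamples. Fix an integer $k\ge1$ and $0<\delta\le1/2$, and put $M=4/\delta$.

For a block $S=(x_1,\dots,x_k)$ and $0\le t\le1/3$, let $R_t(S,z)$ be the least $r$ such that, for every unit vector $a$, at most $tk$ of the numbers $\langle a,x_i-z\rangle$ exceed $r$. Equivalently,

$$R_t(S,z)=\max_{\|a\|=1}\{q(a)-\langle a,z\rangle\},$$

where $q(a)$ is the $(\lfloor tk\rfloor+1)$th largest of the $\langle a,x_i\rangle$. This function is continuous in $(S,z)$, convex and coercive in $z$, and nonincreasing in $t$. It is nonnegative because $q(a)+q(-a)\ge0$.

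Let $r_t(S)=\min_zR_t(S,z)$, and let $z(S)$ be the minimizer of $R_{1/3}(S,\cdot)$ nearest to $x_1$. The map $z(S)$ is measurable, being the limit as $\eta\downarrow0$ of the unique minimizer of $R_{1/3}(S,z)+\eta\|z-x_1\|^2$. Define

$$\Phi_S(y)=3\int_0^{1/3}\sqrt{\|y-z(S)\|^2+M^2r_t(S)^2}\;dt .\tag{3.1}$$

Let $p(F)=\sup_xF(\{x\})$ and $\lambda(F)=(1-2p(F))^+/24$. With $S$ a block of $k$ independent draws from $F$, the cost function is

$$C_F(y)=\int\big(\|y-x\|-\|x\|\big)\,dF(x)+\lambda(F)\,E\{\Phi_S(y)-\Phi_S(0)\}.\tag{3.2}$$

It is finite and convex, and $C_F(se)/s\to1+\lambda(F)$ as $s\to\infty$ for every unit vector $e$. Its minimizers therefore form a nonempty compact convex set. Let $\theta_{k,\delta}(F)$ be the center of the smallest ball containing this set. This center is itself a minimizer.

The construction is equivariant under rigid motions and changes of scale. If $F(\{y\})>1/2$, then $\lambda(F)=0$ and $y$ is the only minimizer. Hence $\theta_{k,\delta}$ is a median.

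**Attainment Theorem.** *There is an absolute constant $C$ such that the depth of $\theta_{k,\delta}$ is*

$$(n,\delta,\alpha)\text{-estimable for all } n\ge Ck\delta^{-3}\text{ and }\alpha\le\delta/200.\tag{3.3}$$

*Moreover, for $\varepsilon\le1/100$, every $H$, and every $P$ with finite covariance,*

$$\big\|\theta_{k,\delta}\big((1-\varepsilon)P+\varepsilon H\big)-\mu_P\big\|\le\frac C\delta\Big(\|\Sigma_P\|^{1/2}+\sqrt{\operatorname{tr}\Sigma_P/k}\Big),\tag{3.4}$$

*where $\|\Sigma_P\|$ is the operator norm.*

Taking $k$ proportional to $n$ and using **2.5**, we obtain the main conclusion.

**The Trade-Off.** *Fix $0<2\delta<\varepsilon\le1/100$ and $0<\alpha\le\delta/200$. Let $B^*(n,d)$ be the infimum of $B_\theta(\varepsilon)$ over medians on $\mathbb R^d$ with $(n,\delta,\alpha)$-estimable depth. For all $\gamma>0$, all $d$, and all $n\ge n_0(\delta)$,*

$$c(\varepsilon,\alpha,\gamma)\big(1+n^{-\gamma}\sqrt{d/n}\big)\ \le\ B^*(n,d)\ \le\ C(\delta)\big(1+\sqrt{d/n}\big).\tag{3.5}$$

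## 4. Symmetric Clouds That Look Off-Center

Call a distribution *symmetric* if it is invariant under a group of orthogonal maps whose only common fixed point is $0$. Every median of such a distribution is $0$, so its depth at $0$ is one. A *rotated sample* is $(UX_1,\dots,UX_n)$, where $U$ is an independent, uniformly distributed orthogonal matrix. We write TV for total variation distance.

**Lemma 1.** *Suppose that the depth is $(n,\delta,\alpha)$-estimable and that $P_0$ is symmetric. If rotated samples from $(1-\alpha)P_j+\alpha H_j$, $j=0,1$, are at TV distance less than $1/3$, then $D_{P_1}(0)\ge1-2\delta$. It suffices that the Gram matrices of the samples be at TV distance less than $1/3$.*

Indeed, rotation does not change the depth at $0$. If the conclusion failed, the event $\{\widehat D\ge1-\delta\}$ would have probability at least $2/3$ for $j=0$ and at most $1/3$ for $j=1$. The last assertion holds because tuples with the same Gram matrix differ by an orthogonal map.

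We use the following form of Margulis's theorem (16; see ref. 17, Chapter 3). The Cayley graphs of $SL_3(\mathbb Z/2^{j+1}\mathbb Z)$, $j\ge1$, with the 12 elementary matrices $I\pm E_{ab}$ as generators, have second largest adjacency eigenvalue at most $12-\kappa$, where $\kappa>0$ is independent of $j$.

Fix an integer $L\ge1$. Replace each vertex of these graphs by $s$ copies, and join all copies of adjacent vertices. This multiplies the eigenvalues by $s$ and adds zero eigenvalues. For large $s=s(L)$, we obtain vertex-transitive graphs $Y_1,Y_2,\dots$ of a common degree $\Delta\ge L+1$ with the following properties:

- the second largest eigenvalue of $Y_j$ is at most $\Delta-L-1$;
- $|Y_{j+1}|=256\,|Y_j|$;
- for $i\le j$, reduction gives a map $Y_j\to Y_i$ that sends edges to edges and has fibers of equal size.

Let $Y$ be one of these graphs, and let $N=|Y|$. To *attach decoys* to $Y$ is to add a graph whose components have at most $L$ vertices, and to join each new vertex to exactly one vertex of $Y$, using no vertex of $Y$ twice. For a graph $G$ with adjacency matrix $A_G$, put

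$$K_G=(\Delta-1)I-A_G+J/N,\tag{4.1}$$

where $J$ is the matrix of ones.

**Lemma 2.** *Let $G$ be $Y$ with decoys attached (possibly none), and let $|G|\le d$. Then $K_G$ is the Gram matrix of vectors $x_v\in\mathbb R^d$, and the law of $x_v$, for $v$ uniform on $Y$, is symmetric.*

To see this, note that $K_G1_Y=0$. It is thus enough to check $f^{\top}K_Gf\ge0$ when $f$ sums to zero on $Y$. The edges outside $Y$ form a graph of maximum degree at most $L$, so

$$f^\top K_Gf\ge\{(\Delta-1)-(\Delta-L-1)-L\}\|f\|^2=0.$$

Hence the vectors exist, and $\sum_{v\in Y}x_v=0$. Automorphisms of $Y$ act orthogonally on the span of $\{x_v:v\in Y\}$. A fixed vector in this span has the same inner product with all these $x_v$, and so it is zero. Letting $\pm I$ act on the orthogonal complement proves the lemma.

Although $0$ is the center of this cloud, any two distinct nonadjacent points have the *positive* inner product $1/N$. A small sample therefore looks as if it came from a simplex displaced from the origin. A sample larger than $\sqrt N$ begins to contain repeated and adjacent vertices. The decoys conceal this evidence until the sample size is almost $N$.

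The *pattern* of a sequence of vertices records, for each pair of entries, whether they are equal, adjacent, or neither. It determines the Gram matrix of the sequence under **4.1**.

**Lemma 3.** *For $0<\alpha<1$ there is $\Lambda_0=\Lambda_0(L,\alpha)$ with the following property. Let $V=Y_i$ and $Y=Y_j$, with $\Lambda=|Y|/|V|\ge\Lambda_0$, and let $\Lambda'\ge\Lambda$ be an integer. There are graphs $G_0,G_1$, with probability distributions on their vertices, such that:*

(*a*) *$G_0$ is $Y$ with decoys attached, and each vertex of $Y$ has mass $(1-\alpha)/N$;*

(*b*) *$G_1$ consists of $N'=\Lambda'|V|$ isolated vertices, each of mass $(1-\alpha)/N'$, and at most $N$ further vertices in components of size at most $L$;*

(*c*) *the patterns of $n$ independent draws from $G_0$ and from $G_1$ are at TV distance at most $C_Ln^{L+1}/|V|^L$.*

## 5. Proofs of Lemma 3, 2.5, 2.6, 3.3, and 3.4

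**Proof of Lemma 3.** In this proof, "bounded" and $O(\cdot)$ refer to constants depending only on $L$ and $\alpha$.

A *graph over $V$* is a graph with a map to $V$ that sends edges to edges. Isomorphisms must respect this map. A *shape* is a connected graph over $V$ with at most $L$ vertices. We fix one representative of each isomorphism class and number its vertices. Because $V$ has degree $\Delta$, boundedly many shapes have a vertex over any given vertex of $V$.

Let $G$ be a graph over $V$ with vertex weights $\omega$. For a shape $T$ and positive integers $m=(m_s)_{s\in T}$ with sum $|m|\le L$, define

$$W_G(T,m)=\sum_\varphi\prod_{s\in T}\omega(\varphi(s))^{m_s},$$

where $\varphi$ runs over isomorphisms of $T$ onto induced subgraphs of $G$. We shall construct $G_0$ and $G_1$ so that every fiber has weight one and

$$W_{G_0}(T,m)=W_{G_1}(T,m)\quad\text{for all }T,m.\tag{5.1}$$

A vertex is then drawn by choosing $b\in V$ uniformly and sampling the fiber over $b$ according to the weights.

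*Step 1: 5.1 implies (c).* Fix $b_1,\dots,b_\ell\in V$ with $\ell\le L$, and draw independently from their fibers. Call a pattern connected if its equalities and adjacencies connect all its indices. The probability of such a pattern is one of the numbers $W_G(T,m)$, or is zero for every $G$.

Now consider an event requiring certain pairs to be equal and certain other pairs to be adjacent. By independence, its probability factors over the components of the graph of specified pairs. Each factor is a sum of probabilities of connected patterns. By **5.1** and inclusion–exclusion, the pattern of the $\ell$ draws has the same law in $G_0$ and $G_1$.

For $n$ draws, use the same $b_1,\dots,b_n$ in both graphs, and link two indices if their base points are equal or adjacent. Given the base points, different linked components are independent, and no equalities or adjacencies occur between them. The two conditional laws thus agree unless some component has more than $L$ indices. Counting trees on $L+1$ indices bounds the probability of this by

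$$\binom n{L+1}(L+1)^{L-1}\Big(\frac{\Delta+1}{|V|}\Big)^L .$$

*Step 2: adjustable weights.* For $h\le L$, let $\mathcal M_h$ be the set of vectors of $h$ positive integers with sum at most $L$, and let $\nu_h=|\mathcal M_h|$. Put $\psi(u)=(u^m)_{m\in\mathcal M_h}$ for $u\in(0,\infty)^h$.

The coordinates of $\partial\psi/\partial u_1$ are linearly independent polynomials. For any $\eta>0$, we can therefore choose $u^{(1)},\dots,u^{(\nu_h)}\in(0,\eta)^h$ at which the values of $\partial\psi/\partial u_1$ form a basis. Put

$$\Psi=\sum_{l=1}^{\nu_h}\psi(u^{(l)}).$$

By the inverse function theorem, every sufficiently small change $e$ in $\Psi$ can be produced by changing the $u^{(l)}$ by at most a constant times $\|e\|$, keeping them positive.

Let $Z$ be the disjoint union, over all shapes $T$, of $\nu_{|T|}$ copies of $T$, with the weights $u^{(l)}$ on the $l$th copy. The number of vertices in each fiber is bounded independently of $\eta$. Choose $\eta=\eta(L,\alpha)$ so that each fiber has weight less than $\alpha$. Add one isolated vertex to each fiber of $Z$ to make its weight exactly $\alpha$.

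*Step 3: approximate matching.* Give the vertices of $Y$ weight $(1-\alpha)/\Lambda$. Form $G_0$ by joining each vertex of $Z$ to its own vertex of $Y$ in a neighboring fiber, which is possible for large $\Lambda$. Form a provisional $G_1$ by adding to $Z$, in each fiber, $\Lambda'$ isolated vertices of weight $(1-\alpha)/\Lambda'$.

For $|m|=1$, both sides of **5.1** equal one. For $|m|\ge2$, the terms lying entirely in $Z$ agree. The other terms are of three kinds:

- $O(\Lambda)$ terms lie entirely in $Y$, and each is at most $\Lambda^{-2}$;
- boundedly many terms meet both $Y$ and $Z$, and each is at most $\Lambda^{-1}$;
- the $\Lambda'$ isolated vertices in a fiber of $G_1$ contribute at most $1/\Lambda'$ in total.

The first two counts use the connectedness of $T$ and the bounded degrees of $G_0$. Hence all discrepancies in **5.1** are $O(1/\Lambda)$.

*Step 4: exact matching.* We adjust the weights of $Z$ in $G_1$ only, in rounds $h=L,L-1,\dots,1$. Suppose that all discrepancies are $O(1/\Lambda)$ and that those of shapes with more than $h$ vertices vanish.

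For a shape $T$ with $h$ vertices, the discrepancy $e_m=W_{G_0}(T,m)-W_{G_1}(T,m)$ is invariant under $\operatorname{Aut}T$. The $\nu_h$ copies of $T$ contribute $\sum_{\sigma\in\operatorname{Aut}T}\Psi_{m\circ\sigma}$ to $W_{G_1}(T,m)$. For large $\Lambda$, Step 2 lets us increase their $\Psi$ by $e/|\operatorname{Aut}T|$, which removes the discrepancy.

These weights change by $O(1/\Lambda)$. The only other shapes affected have fewer than $h$ vertices, and each is affected by boundedly many $T$. The hypothesis therefore holds for the next round. After $L$ rounds, **5.1** holds. Its case $|m|=1$ shows that every fiber of $G_1$ again has weight one. This proves Lemma 3. ∎

**Proof of 2.5.** First take $P=(1-\varepsilon)\delta_0+\varepsilon\delta_x$ with $\|x\|=\varepsilon^{-1/2}$. Its covariance is at most $I$ and its median is $0$, so $B_\theta(\varepsilon)\ge\sqrt\varepsilon$.

Choose $L\ge1/(2\gamma)$. Let $V$ be the first of the graphs $Y_i$ for which the bound in Lemma 3(*c*) is less than $1/3$, and let $\Lambda$ be the least power of 256 that is at least $\Lambda_0$. Then

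$$N=\Lambda|V|\le C(L,\alpha)\,n^{1+1/L}.$$

If $d<2N$, then **2.5** follows from $B_\theta(\varepsilon)\ge\sqrt\varepsilon$. Otherwise put $\Lambda'=\lfloor d/(2|V|)\rfloor\ge\Lambda$, so that $d/4\le N'\le d/2$. Both graphs of Lemma 3 have at most $d$ vertices.

The matrix $K_{G_0}$ is positive semidefinite by Lemma 2. So is $K_{G_1}$, because the degrees in $G_1$ are at most $L-1\le\Delta-1$. Realize both as Gram matrices in $\mathbb R^d$, and multiply all vectors by $\sqrt{N'/(\Delta-1)}$. The vertex distributions become $(1-\alpha)P_j+\alpha H_j$, where $P_0$ is symmetric and $P_1$ is uniform on the vectors of the $N'$ isolated vertices.

Before scaling, the latter vectors have Gram matrix $(\Delta-1)I+J/N$. Their covariance has norm $(\Delta-1)/N'$, and their mean has squared length at least $1/N$. Hence

$$\Sigma_{P_1}\preceq I,\qquad\|\mu_{P_1}\|^2\ge\frac{N'}{\Delta N}\ge\frac d{4\Delta N}.$$

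Lemmas 1 and 3 give $D_{P_1}(0)\ge1-2\delta>1-\varepsilon$. By **2.3**, $B_\theta(\varepsilon)^2\ge d/(4\Delta N)$, and **2.5** follows. ∎

**Proof of 2.6.** Take $L=1$. Choose $Y$ with $N\le Cn^2$ such that $n$ uniform vertices are distinct and pairwise nonadjacent with probability at least $0.9$. Put

$$a=\frac d{100n^2},\qquad b=\frac a{(\Delta-1)N},\qquad \sigma^2=1-\frac ad .$$

Let $P_0$ be the law of $\sqrt{a/(\Delta-1)}\,x_v+\sigma\xi$, where $x_v$ is as in Lemma 2, $v$ is uniform on $Y$, and $\xi$ is an independent standard normal vector. This law is symmetric. Let $P_1=N(\mu,I)$ with $\|\mu\|^2=b$.

Let $g_0,\dots,g_n,\xi_1,\dots,\xi_n$ be independent standard normal vectors, and let $u_0,\dots,u_n$ be the Gram–Schmidt orthonormalization of the $g_i$. Given the event of probability at least $0.9$ above, a rotated sample from $P_0$ has the law of

$$\sqrt b\,u_0+\sqrt a\,u_i+\sigma\xi_i,\qquad i=1,\dots,n.$$

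Replacing $u_i$ by $g_i/\sqrt d$ for $i\ge1$ gives a rotated sample from $P_1$. Also,

$$E\|g_i-\sqrt d\,u_i\|^2=i+E(\chi_{d-i}-\sqrt d)^2\le i+\frac{2(d-i)+i^2}d\le4n .$$

Given the $g_i$, both samples are normal with covariance $\sigma^2I$, and their TV distance is at most the distance between their means divided by $2\sigma$. The rotated samples are therefore at TV distance at most

$$0.1+\frac{\sqrt{4n^2a/d}}{2\sigma}<\frac13.$$

Lemma 1 gives $D_{P_1}(0)\ge1-2\delta$. Since $b\ge c^2d/n^4$, translation gives **2.6**. ∎

**Proof of 3.3.** The main point is that the mass needed in **2.1** is stable under small changes in the derivatives of **3.2**. Fix $y$, and write $\partial_e$ for the one-sided derivative at $y$ in the unit direction $e$.

*Step 1: stability in the block.* Suppose that $S$ and $S'$ differ in $\beta k$ places, with $\beta<1/3$. For $t\le1/3-\beta$ and all points $v,v'$,

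$$r_{t+\beta}(S')\le r_t(S),\qquad\|v-v'\|\le R_{1/3}(S,v)+R_{1/3}(S',v').\tag{5.2}$$

The first inequality follows from the definition, and it also holds with $S$ and $S'$ exchanged. For the second, let $a$ be the direction of $v'-v$. Since $2/3+\beta<1$, some common entry $x_i$ satisfies both $\langle a,x_i-v\rangle\le R_{1/3}(S,v)$ and $\langle-a,x_i-v'\rangle\le R_{1/3}(S',v')$. Add these two inequalities.

We claim that, for every $\beta\in[0,1]$,

$$|\partial_e\Phi_S-\partial_e\Phi_{S'}|\le9\beta+2/M.\tag{5.3}$$

This is trivial for $\beta\ge1/3$, because $\Phi_S$ is 1-Lipschitz. Otherwise put

$$\phi(z,s)=\frac{\langle e,y-z\rangle}{\sqrt{\|y-z\|^2+s^2}},\qquad\phi(y,0)=1,$$

so that $\partial_e\Phi_S=3\int_0^{1/3}\phi(z(S),Mr_t(S))\,dt$.

For fixed $z$, the function $\phi(z,\cdot)$ is monotone, with range in an interval of length one. By the first part of **5.2**, replacing $r_t(S)$ by $r_t(S')$ changes the integral by at most $\beta$.

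For $t\le1/3-\beta$, **5.2** also gives $\|z(S)-z(S')\|\le2r_t(S')$. The function $\phi(\cdot,s)$ is $1/s$-Lipschitz for $s>0$, and the centers coincide if $r_t(S')=0$. Replacing the center therefore changes the integrand by at most $2/M$ for these $t$, and by at most 2 for the remaining $t$. This proves **5.3**.

*Step 2: stability in the distribution.* Put $\Pi_F(e)=\lambda(F)E\,\partial_e\Phi_S$, so that $|\Pi_F(e)|\le1/24$. Let $g(F)=\sup_e(-\partial_eC_F)$. By convexity,

$$g(F)<0\ \Longrightarrow\ \theta_{k,\delta}(F)=y\ \Longrightarrow\ g(F)\le0.\tag{5.4}$$

If $\mathrm{TV}(F,F')\le\beta$, then $|\lambda(F)-\lambda(F')|\le\beta/12$. Coupling the blocks entry by entry and using **5.3**, we get

$$|\Pi_F(e)-\Pi_{F'}(e)|\le\frac{11\beta+2/M}{24},\qquad|g(F)-g(F')|\le3\beta+\frac1{12M}.\tag{5.5}$$

Let $F_w=(F+w\delta_y)/(1+w)$ and $\Gamma_F(w)=(1+w)g(F_w)$. Thus

$$\Gamma_F(w)=\sup_e\Big\{-\int\partial_e\|y-x\|\,dF(x)-w-(1+w)\Pi_{F_w}(e)\Big\}.$$

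For $0\le w<w'\le2$, we have $\mathrm{TV}(F_w,F_{w'})\le(w'-w)/(1+w')$. By **5.5** and $M=4/\delta$,

$$\Gamma_F(w')\le\Gamma_F(w)-\frac{w'-w}2+\frac\delta{16}.\tag{5.6}$$

Put $w^*=1-D_F(y)$. By **5.4**, $\Gamma_F\ge0$ below $w^*$, and $\Gamma_F\le0$ at $w^*$ or at points arbitrarily close to it. For $w\in[0,2]$, **5.6** now gives

$$\Gamma_F(w)\ge\frac{3\delta}{16}\ \text{ if }w\le w^*-\frac\delta2,\qquad\Gamma_F(w)\le-\frac{3\delta}{16}\ \text{ if }w\ge w^*+\frac\delta2.\tag{5.7}$$

*Step 3: the estimator.* The observations come from $Q=(1-\alpha)F+\alpha H$. By **5.5**,

$$|\Gamma_Q-\Gamma_F|\le9\alpha+\delta/16<\delta/8\quad\text{on }[0,2].$$

Replacing each observation independently by $y$, with probability $w/(1+w)$, produces a sample from $Q_w$. We can write

$$g(Q_w)=\|V_1+\lambda(Q_w)V_2\|-a_1-\lambda(Q_w)a_2.$$

Here $V_1$ and $V_2$ are means of random vectors of length at most one, computed from one observation and from one block, respectively. The numbers $a_1,a_2$ are means of corresponding $[0,1]$-valued variables, which account for the terms not differentiable at $y$.

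With $m$ blocks, each of these four means can be estimated with mean squared error at most $1/m$. So can $p(Q_w)$, because an empirical distribution $\widehat Q$ of $m$ draws satisfies $E\sum_x(\widehat Q(\{x\})-Q_w(\{x\}))^2\le1/m$.

Take $m$ to be a large multiple of $\delta^{-3}$. By Chebyshev's inequality and a union bound, with probability at least $2/3$ we estimate $\Gamma_Q(w)$ to within $\delta/16$ at all multiples $w$ of $\delta/2$ in $[0,2]$. Let $\widehat w$ be the first such $w$ with a negative estimate, or 1 if there is none. On this event, **5.7** gives $|\widehat w-w^*|\le\delta$. Thus $\widehat D=1-\widehat w$ satisfies **2.4**. ∎

**Proof of 3.4.** Write $F=(1-\varepsilon)P+\varepsilon H$, $\mu=\mu_P$, and $\rho=\|\Sigma_P\|^{1/2}+\sqrt{\operatorname{tr}\Sigma_P/k}$. Suppose that $\|y-\mu\|>10^6M\rho$, and let $e$ be the direction of $\mu-y$. It suffices to show that $\partial_eC_F<0$.

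Generate a block by drawing $\mu+\xi_1,\dots,\mu+\xi_k$ from $P$ and replacing each entry, with probability $\varepsilon$, by a draw from $H$. With independent random signs $s_i$, the symmetrization and contraction inequalities (18) give

$$E\sup_{\|a\|=1}\frac1k\sum_i|\langle a,\xi_i\rangle|\le\|\Sigma_P\|^{1/2}+2E\Big\|\frac1k\sum_is_i\xi_i\Big\|\le2\rho.$$

By Markov's inequality, with probability at least $0.86$ this supremum is at most $100\rho$ and at most $k/12$ entries are replaced. On that event, $R_{1/6}(S,\mu)\le1200\rho$. Consequently $r_t(S)\le1200\rho$ for $t\ge1/6$, and $\|z(S)-\mu\|\le2400\rho$ by **5.2**.

The integrand $\phi(z(S),Mr_t(S))$ is then nonpositive for all $t$, and at most $-0.99$ for $t\ge1/6$. Hence

$$E\,\partial_e\Phi_S\le-0.86\times0.495+0.14<-0.28.$$

Next, $\partial_e\|y-x\|<0$ unless $\langle e,x-\mu\rangle\le-\|y-\mu\|$. By Chebyshev's inequality, the integral in **3.2** thus has derivative at most $\varepsilon+10^{-12}<0.0101$.

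If $p(F)\le0.05$, then $\lambda(F)\ge0.0375$, and $\partial_eC_F<0.0101-0.0105<0$.

If $p(F)>0.05$, some point $x$ has $(1-\varepsilon)P(\{x\})\ge0.04$, which forces $\|x-\mu\|\le5\rho$. This atom contributes at most $-0.039$ to the derivative of the integral, and $\Pi_F(e)\le0$. Again $\partial_eC_F<0$. ∎

## 6. Remarks

**Affine Equivariance.** Ref. 1 suggests making the $L_1$-median affine equivariant by means of data-dependent coordinates. No such version can keep both a dimension-free sample size and a depth that vanishes at infinity:

*If $\theta$ is an affine equivariant median and $D_F(y)\to0$ as $\|y\|\to\infty$ for every $F$, then its depth is not $(n,\delta,0)$-estimable for any $n<d$ and $\delta<1/2$.*

To prove this, let $P_t$ be the law of $(\xi,t)$, with $\xi\sim N(0,I_{d-1})$. The law $P_0$ is symmetric. Stretching the last coordinate shows that $D_{P_t}(0)=D_{P_0}((0,-t))$ is the same for all $t>0$, so it equals zero. The Gram matrix of a sample from $P_t$ is $W+t^2J$, where the Wishart matrix $W$ has a density because $n\le d-1$. Its TV distance from $W$ therefore tends to zero with $t$, and Lemma 1 rules out estimability.

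**Why Central Symmetry Is Not Enough.** Let $\alpha\le1/100$, and suppose that $P_0$ is invariant under $x\mapsto-x$. After contamination, every open halfspace with $0$ on its boundary has mass at most $0.51$.

Now let $P_1$ have covariance at most $I$ and mean $\mu$, with $\|\mu\|\ge C\{1+(d/k)^{1/4}\}$ for a large $C$. With probability at least $0.9$, the average $a$ of the uncontaminated points among $k$ observations has $\langle a,\mu\rangle\ge\|\mu\|^2/2$ and $\|a\|^2=O(\|\mu\|^2+d/k)$. By Chebyshev's inequality, the halfspace $\langle a,x\rangle>0$ then has contaminated mass at least $0.89$.

The halfspaces through $0$ with normals in the span of these $k$ observations have VC dimension at most $k$. Hence $O(k)$ further observations estimate all their masses and distinguish the two cases (19). For $n$ above a constant, Lemma 1 with a centrally symmetric $P_0$ can thus give a bound of order at most $1+(d/n)^{1/4}$. The larger symmetry groups of Section 4 are what give the exponent $1/2$.

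**What Remains Open.** We do not know whether the factor $n^{-\gamma}$ in **3.5** can be removed. The proof of **2.5** uses contaminated observations and a model $P$ that is uniform on the vertices of a regular simplex. For the normal model with clean observations, **2.6** gives the right power of $d$, but we have not determined the power of $n$. Finally, **3.4** is proved only for $\varepsilon\le1/100$, and we make no claim that $\theta_{k,\delta}$ can be computed quickly when $k$ is large.
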